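\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\TV}[1]{\lVert #1\rVert_{TV}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Rsep}{\mathcal R_{\mathrm{sep}}}
\newcommand{\Rlist}{\mathcal R_{\mathrm{list}}}
\DeclareMathOperator{\capa}{cap}

\begin{document}
\allowdisplaybreaks[4]

\title{Strong Coordination over Noisy Channels: A Larger Inner Bound and a Separation Criterion for Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two nodes with limited common and local randomness must produce actions $X$ and $Y$ with a prescribed joint distribution by signaling over a discrete memoryless channel. We give an inner bound on the three randomness rates that contains the bounds of Obead, Kliewer, and Vellambi. In their binary symmetric example it is strictly larger and yields the whole capacity region. We then prove a single-letter outer bound for positive channels, i.e., channels without zero transition probabilities. The bounds meet for every positive channel whose capacity per action exceeds $I(X;Y)$ and every target whose support contains no $2\times2$ rectangle. Erasure and Z-channel targets are of this kind. For an arbitrary target, we find the rates attainable with the best positive channel and bandwidth ratio under a capacity budget above $I(X;Y)$. This gives a necessary and sufficient condition on the target for separation to be optimal over all positive channels whose capacity per action exceeds $I(X;Y)$.
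\end{abstract}

\section{Introduction}

Agents in a distributed system often need to act in a correlated way while exchanging little information. The theory of coordination \cite{CPC} measures the resources that this takes. Its \emph{empirical} version constrains only the joint type of the actions. Its \emph{strong} version, studied here, asks that the whole block of actions be close in total variation to independent samples from a target probability mass function (pmf). Randomness then becomes a resource alongside communication.

For a noiseless link, Cuff \cite{Cuff} found the tradeoff between communication and common randomness, and local randomness is accounted for in \cite{VKB}. For a noisy link, Haddadpour \emph{et al.} \cite{HYBGA} gave a hybrid coding inner bound and infeasibility results, which are tight in special cases. Local randomness is free in their model. Obead, Kliewer, and Vellambi \cite{OKV} limited the local randomness at both nodes and derived one inner bound from joint coding and another from separate coding. The extended version \cite{OVK} finds the capacity region when $Y$ is a function of $X$ and when the channel is deterministic. Related models also coordinate the channel signals \cite{CLLB}, or allow unlimited assistance and study second-order rates \cite{OB}.

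In this work, we strengthen the joint coding theorem \cite[Thm.~1]{OKV} and supply converses. Theorem~\ref{thm:inner} lowers two of the rate constraints implied by that theorem, by $H(B|CXY)$ and $H(B|ACY)$. Here $A$ and $B$ are the channel input and output, and $C$ is the decoded auxiliary variable. The saving comes from reusing the part of the channel output that the actions do not reveal, even when the channel input cannot be decoded.

Our main converse, Theorem~\ref{thm:outer}, covers all channels with positive transition probabilities. It rests on a property of every code over such a channel: for each position, the two nodes nearly agree on a list of the actions that the receiver might produce. Theorem~\ref{thm:best} shows that, for every target, the resulting bound is exact for the best positive channel and bandwidth ratio under any capacity budget above $I(X;Y)$. Theorem~\ref{thm:cap} then characterizes the targets for which separation is optimal over all positive channels whose capacity per action exceeds $I(X;Y)$, and gives their capacity regions. They include all targets whose support has no $2\times 2$ rectangle. To our knowledge, even the case of an erasure target and a binary symmetric channel (BSC) with free local randomness was open. We do not determine the region for every target and channel. When local randomness is free, our inner bound reduces to that of \cite{HYBGA}, so the progress in that case comes from the converse.

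Several ingredients are borrowed. The first layer of our code is the hybrid code of \cite{HYBGA,OKV}. Our derandomization follows the sampling method of channel resolvability \cite{HV}, and channel noise is used as a source of randomness in \cite{Bloch,OKV}. The converse uses reverse hypercontractivity \cite{MOS}, which was applied to coding converses in \cite{LHV} and to simulation without communication in \cite{KA}. Obstructions to turning binary symmetric noise into erasures are also known for secure simulation \cite{GIKOS,KMN}. Set-valued auxiliary variables are familiar from graph entropy \cite{OR}, and our two cost functions are, up to a constant, coordinates of the tension region of \cite{PP}.

Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the model. Sections~\ref{sec:joint} and~\ref{sec:sep} treat joint and separate coding. Section~\ref{sec:outer} proves the outer bound and the capacity results, and Section~\ref{sec:ex} evaluates them for a BSC.

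\section{Notation}\label{sec:not}

All alphabets are finite. Random variables are upper case, their values lower case, and their alphabets calligraphic. A block of length $n$ is written $X^n$ or $\mathbf X$, and $P^{\otimes n}$ is a product pmf. Information is measured in bits, $h_2$ is the binary entropy function, $\mathbb D$ is relative entropy, and $\mathds 1$ is an indicator. The total variation $\TV{P-P'}$ is half the $\ell_1$ distance. We write $X-U-Y$ for a Markov chain and $\capa(W)$ for the capacity of a channel $W$.

\section{Problem Definition}\label{sec:prob}

Fix a target pmf $Q=Q_{XY}$ with positive marginals, a discrete memoryless channel (DMC) $W=P_{B|A}$, and a rational number $\lambda>0$ of channel uses per action. The model of \cite{OKV} is the case $\lambda=1$.

Node $X$ observes $X^n\sim Q_X^{\otimes n}$. The common randomness $J$ and the local randomness $M_1,M_2$ are uniform on sets of sizes $N_o\le2^{nR_o}$, $N_1\le 2^{n\rho_1}$, and $N_2\le2^{n\rho_2}$. The variables $X^n,J,M_1,M_2$ are independent. With $m=\lambda n$ an integer, a code is a pair of deterministic maps
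\[
A^m=f(X^n,J,M_1),\qquad Y^n=g(B^m,J,M_2),
\]
where $B^m$ is the output of $W^{\otimes m}$ on input $A^m$. Its error is $\TV{P_{X^nY^n}-Q^{\otimes n}}$. A nonnegative triple $(R_o,\rho_1,\rho_2)$ is \emph{achievable} if it admits codes of arbitrarily small error. The capacity region $\Reg=\Reg(Q,W,\lambda)$ is the closure of the set of achievable triples.

We call $W$ \emph{positive} if all its entries are positive, and \emph{block-positive} if any two of its rows have equal or disjoint supports. Positive channels, deterministic channels, and their products are block-positive.

\section{Joint Coordination-Channel Coding}\label{sec:joint}

Let $\lambda=1$ in this section. A ratio $\lambda=k/\ell$ is handled by applying the result to $(Q^{\otimes\ell},W^{\otimes k})$ and dividing the rates by $\ell$. Call a pmf
\[
P_{XYABC}=Q_X\,P_{AC|X}\,W\,P_{Y|BC}
\]
\emph{admissible} if $P_{XY}=Q$ and either $I(X;C)<I(B;C)$ or $C$ is constant. Fix such a pmf. We first build a scheme in which the nodes randomize freely, and then replace each node by a randomly sampled table.

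\subsection{Resolvability, independence, and decodability constraints}

Let $N_c=\lceil2^{nR_c}\rceil$ and $N_o=\lfloor 2^{nR_o}\rfloor$. Draw codewords $\mathbf c_{ij}$, $i\le N_c$, $j\le N_o$, independently from $P_C^{\otimes n}$. Let $\hat\imath(\mathbf b,j)$ be the joint typicality decoder for the codewords with second index $j$. Define an ideal pmf and an operational pmf by
\begin{align*}
\check P(i,j,\mathbf x,\mathbf a,\mathbf b,\mathbf y)
&=\frac{1}{N_cN_o}P_{XABY|C}^{\otimes n}(\mathbf x,\mathbf a,\mathbf b,\mathbf y|\mathbf c_{ij}),\\
\hat P(i,j,\mathbf x,\mathbf a,\mathbf b,\mathbf y)
&=\frac{Q_X^{\otimes n}(\mathbf x)}{N_o}\,\check P(i,\mathbf a|\mathbf x,j)\,W^{\otimes n}(\mathbf b|\mathbf a)\,
P_{Y|BC}^{\otimes n}(\mathbf y|\mathbf b,\mathbf c_{\hat\imath(\mathbf b,j)j}).
\end{align*}
Conditional pmfs given null events are chosen arbitrarily. The following step is standard \cite{Cuff,OKV}.

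\begin{lemma}[Codebook constraints]\label{lem:code}
Suppose that $I(X;C)<R_c<I(B;C)$ and $R_o+R_c>I(XY;C)$, or that $C$ is constant and $R_c=0$. Then the codebook averages of $\TV{\check P_{\mathbf{XY}}-Q^{\otimes n}}$, $\check P[\hat\imath(\mathbf B,J)\ne I]$, and $\TV{\hat P-\check P}$ tend to zero as $n\to\infty$.
\end{lemma}
\begin{proof}
For constant $C$ all three quantities are zero. Otherwise we use the soft covering lemma \cite[Lemma~IV.1]{Cuff}: if a uniformly chosen word of an i.i.d.\ codebook of rate above $I(C;V)$ is sent through $P_{V|C}^{\otimes n}$, the expected total variation between the output pmf and $P_V^{\otimes n}$ vanishes. With $V=(X,Y)$ this is the first claim. With $V=X$, applied for each $j$, it gives $\E\TV{\check P_{\mathbf XJ}-Q_X^{\otimes n}P_J}\to0$. The second claim is the random coding theorem for $P_{B|C}$ \cite{EK}. The third follows from
\[
\TV{\hat P-\check P}\le\TV{\check P_{\mathbf XJ}-Q_X^{\otimes n}P_J}+\check P[\hat\imath(\mathbf B,J)\ne I].\qedhere
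\]
\end{proof}

\subsection{Derandomization}

The next lemma is a one-shot statement. The decoder table is sampled independently for each channel output, which lets the output act as part of the decoder's random seed.

\begin{lemma}[Sampling both nodes]\label{lem:sample}
Let $P(j,x,a,b,y)=N_o^{-1}q(x)e(a|x,j)w(b|a)d(y|b,j)$, and let $q(y|x)$ be any conditional pmf. For positive integers $N_1,N_2$ and $\gamma\in(0,1)$, put
\begin{align*}
\pi_1&=\PP\big[P(Y|A,J)>\gamma N_oN_1\,q(Y|X)\big],\\
\pi_2&=\PP\big[w(B|A)/N_1+P(B|X,J)>\gamma^2N_oN_2\,q(Y|X)\big].
\end{align*}
Then $e$ and $d$ can be replaced by deterministic maps $f(x,j,m_1)$ and $g(b,j,m_2)$, with uniform seeds of sizes $N_1$ and $N_2$, so that the pmf of $(X,Y)$ moves by at most $\pi_1+\pi_2+\gamma+\sqrt\gamma$ in total variation.
\end{lemma}
\begin{proof}
Fix $x$. Let $Z_t$ be finitely many independent random nonnegative functions on $\mathcal Y$ with $\sum_{t,y}\E Z_t(y)=1$. Then
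\begin{equation}\label{eq:sample}
\frac12\,\E\sum_y\Big|\sum_t\big(Z_t(y)-\E Z_t(y)\big)\Big|
\le\sum_{t,y}\E\big[Z_t(y)\mathds 1\{Z_t(y)>\gamma q(y|x)\}\big]+\frac{\sqrt\gamma}2 .
\end{equation}
To see this, split $Z_t(y)$ according to whether it exceeds $\gamma q(y|x)$. The large parts give the first term, by the triangle inequality. The sum over $t$ of the small parts has variance at most $\gamma q(y|x)\sum_t\E Z_t(y)$. By Cauchy--Schwarz, the square roots of these variances sum over $y$ to at most $\sqrt\gamma$.

Draw all entries $f(x,j,m_1)\sim e(\cdot|x,j)$ and $g(b,j,m_2)\sim d(\cdot|b,j)$ independently. Let $P'$ be the pmf induced by $(f,d)$, and $P''$ the pmf induced by $(f,g)$.

First take $t=(j,m_1)$ and
\[
Z_t(y)=\frac1{N_oN_1}\sum_bw\big(b|f(x,j,m_1)\big)d(y|b,j).
\]
The sum over $t$ is $P'(y|x)$, with mean $P(y|x)$. Averaging \eqref{eq:sample} over $x$ gives $\E\TV{P'_{XY}-P_{XY}}\le\pi_1+\sqrt\gamma/2$.

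Next fix $f$, and take $t=(j,b,m_2)$ and
\[
Z_t(y)=\frac{P'(b|x,j)}{N_oN_2}\mathds 1\{g(b,j,m_2)=y\},\qquad\text{where}\quad
P'(b|x,j)=\frac1{N_1}\sum_{m_1}w\big(b|f(x,j,m_1)\big).
\]
The sum over $t$ is $P''(y|x)$, with mean $P'(y|x)$. Hence
\[
\E\TV{P''_{XY}-P'_{XY}}\le\E_f\,P'\big[P'(B|X,J)>\gamma N_oN_2\,q(Y|X)\big]+\sqrt\gamma/2 .
\]
Under $P'$ averaged over $f$, the tuple $(J,X,A,B,Y)$ has pmf $P$. Given this tuple and $M_1$, the entries $f(X,J,m_1)$ with $m_1\ne M_1$ still have pmf $e(\cdot|X,J)$. The conditional mean of $P'(B|X,J)$ is therefore at most $w(B|A)/N_1+P(B|X,J)$. Markov's inequality, applied outside the event defining $\pi_2$, bounds the last averaged probability by $\pi_2+\gamma$. Some pair $(f,g)$ does at least as well as the average.
\end{proof}

\subsection{Local randomness rates}

We apply Lemma~\ref{lem:sample} to $\hat P$. Write $\Xi_n\lesssim2^{ns}$ if, for every $\eta>0$, the event $\Xi_n\le2^{n(s+\eta)}$ has probability tending to one under $\hat P$ averaged over the codebook.

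\begin{lemma}[Likelihood bounds]\label{lem:like}
Under the hypotheses of Lemma~\ref{lem:code},
\begin{align*}
1/Q_{Y|X}^{\otimes n}(\mathbf Y|\mathbf X)&\lesssim2^{nH(Y|X)},&
W^{\otimes n}(\mathbf B|\mathbf A)&\lesssim2^{-nH(B|A)},\\
\hat P(\mathbf Y|\mathbf A,J)&\lesssim2^{-nH(Y|AC)},&
\hat P(\mathbf B|\mathbf X,J)&\lesssim2^{-n(R_c+H(XB|C)-H(X))}.
\end{align*}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:code}, we may compute the probabilities of these events under $\check P$. Averaged over the codebook, $(\mathbf c_{IJ},\mathbf X,\mathbf A,\mathbf B,\mathbf Y)$ is then i.i.d.\ with the admissible pmf. The law of large numbers gives the first line.

For any two pmfs $\mu,\nu$ on one set, $\mu[\nu>2^{n\eta}\mu]\le2^{-n\eta}$. Use this conditionally on $(i,j,\mathbf a)$, with $\mu=P_{Y|AC}^{\otimes n}(\cdot|\mathbf a,\mathbf c_{ij})$ and $\nu=\hat P(\cdot|\mathbf a,j)$. Together with the law of large numbers, it gives the third bound. For the fourth, take $\mu=\check P_{IJ\mathbf{XB}}$ and
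\[
\nu(i,j,\mathbf x,\mathbf b)=N_o^{-1}Q_X^{\otimes n}(\mathbf x)\hat P(\mathbf b|\mathbf x,j)\mathds 1\{i=\hat\imath(\mathbf b,j)\}.
\]
Decoding succeeds with probability tending to one, so
\[
\hat P(\mathbf B|\mathbf X,J)\le2^{n\eta}\,\frac{P_{XB|C}^{\otimes n}(\mathbf X,\mathbf B|\mathbf c_{IJ})}{N_c\,Q_X^{\otimes n}(\mathbf X)}
\]
with probability tending to one. The law of large numbers completes the proof.
\end{proof}

\begin{theorem}[Inner bound]\label{thm:inner}
For any target $Q$ and DMC $W$, the region $\Reg(Q,W,1)$ contains the convex hull of the nonnegative triples that satisfy, for some admissible pmf,
\begin{subequations}\label{eq:in}
\begin{align}
R_o&\ge I(XY;C)-I(B;C),\label{eq:in1}\\
R_o+\rho_1&\ge I(Y;AC|X),\label{eq:in2}\\
R_o+\rho_2&\ge H(Y|X)+I(X;BC)-H(B),\label{eq:in3}\\
R_o+\rho_1+\rho_2&\ge H(Y|X)-H(B|A).\label{eq:in4}
\end{align}
\end{subequations}
\end{theorem}
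\begin{proof}
Since $\Reg$ is closed, we may assume that the inequalities are strict. We have
\[
I(B;C)+H(XB|C)-H(X)=H(B)-I(X;BC).
\]
Choose $R_c$ just below $I(B;C)$, or $R_c=0$ if $C$ is constant. By \eqref{eq:in1} and \eqref{eq:in3}, Lemma~\ref{lem:code} applies and
\begin{equation}\label{eq:Rc}
R_o+\rho_2+R_c+H(XB|C)-H(X)>H(Y|X).
\end{equation}
Apply Lemma~\ref{lem:sample} to $\hat P$ with $q=Q^{\otimes n}$, $N_1=\lfloor2^{n\rho_1}\rfloor$, $N_2=\lfloor2^{n\rho_2}\rfloor$, and fixed $\gamma$. As $I(Y;AC|X)=H(Y|X)-H(Y|AC)$, Lemma~\ref{lem:like} and \eqref{eq:in2} give $\E\pi_1\to0$. Lemma~\ref{lem:like}, \eqref{eq:in4}, and \eqref{eq:Rc} give $\E\pi_2\to0$. By Lemma~\ref{lem:code}, some codebook then yields a code of error at most $\gamma+\sqrt\gamma+o(1)$, and $\gamma$ is arbitrary. Such codes exist for all large $n$, so concatenating them achieves convex combinations.
\end{proof}

\begin{remark}
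Eliminating $R_a,R_c,\delta_1,\delta_2$ shows that the conditions of \cite[Thm.~1]{OKV} imply $I(X;C)<I(B;C)$, \eqref{eq:in1}, \eqref{eq:in2}, and
\begin{subequations}\label{eq:old}
\begin{align}
R_o+\rho_2&\ge I(XY;C)-I(B;C)+H(Y|BC),\label{eq:old1}\\
R_o+\rho_1+\rho_2&\ge I(Y;AC|X)+H(Y|BC).\label{eq:old2}
\end{align}
\end{subequations}
The right side of \eqref{eq:old1} exceeds that of \eqref{eq:in3} by
\[
H(B|C)+H(X|BC)+H(Y|BC)-H(XY|C)=H(B|CXY).
\]
The right side of \eqref{eq:old2} exceeds that of \eqref{eq:in4} by
\[
H(B|A)+H(Y|BC)-H(Y|AC)=H(B|ACY).
\]
Thus Theorem~\ref{thm:inner} contains \cite[Thm.~1]{OKV}. Section~\ref{sec:ex} shows that the gain survives optimization over the auxiliary variables.
\end{remark}

\section{Separate Coordination-Channel Coding}\label{sec:sep}

For any variable $V$ jointly distributed with $(X,Y)\sim Q$, define
\[
\alpha(V)=I(X;VY),\qquad\beta(V)=I(Y;V|X).
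\]
For an input pmf $P_A$, let $\mathcal P(V,P_A)$ be the set of nonnegative triples for which
\begin{subequations}\label{eq:P}
\begin{align}
\lambda I(A;B)&\ge\alpha(V),\label{eq:P1}\\
R_o&\ge\alpha(V)+\beta(V)-\lambda I(A;B),\label{eq:P2}\\
R_o+\rho_1&\ge\beta(V),\label{eq:P3}\\
R_o+\rho_2&\ge H(Y|X)+\alpha(V)-\lambda H(B),\label{eq:P4}\\
R_o+\rho_1+\rho_2&\ge H(Y|X)-\lambda H(B|A).\label{eq:P5}
\end{align}
\end{subequations}
The \emph{separation region} $\Rsep$ is the union of $\mathcal P(U,P_A)$ over all $P_A$ and all $U$ with $X-U-Y$. For such $U$ we have $\alpha(U)=I(X;U)$ and $\alpha(U)+\beta(U)=I(XY;U)$. The support lemma \cite{EK} allows $|\mathcal U|\le|\mathcal X||\mathcal Y|+1$. Hence the pairs $(\alpha(U),\beta(U))$ form a compact set, and $\Rsep$ is closed.

In the scheme behind this region, a noiseless coordination code is carried by a reliable channel code, and the channel noise serves only as randomness at Node $Y$. For additive noise and $\lambda=1$, letting $R_c\uparrow I(A;B)$ and eliminating $\delta_1,\delta_2$ in \cite[Thm.~2]{OKV} gives exactly \eqref{eq:P}. In particular, $\Rsep$ contains the region of that theorem.

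\begin{lemma}[Separation]\label{lem:sep}
For any DMC with $I(X;Y)<\lambda\capa(W)$, we have $\Rsep\subseteq\Reg$.
\end{lemma}
\begin{proof}
Let $\lambda=k/\ell$, and suppose first that \eqref{eq:P1} is strict. Apply Theorem~\ref{thm:inner} to $(Q^{\otimes\ell},W^{\otimes k})$ with $C=(U^\ell,A^k)$, where $A^k$ is i.i.d.\ and independent of the i.i.d.\ block $(X^\ell,U^\ell,Y^\ell)$. Divided by $\ell$, the conditions \eqref{eq:in} become \eqref{eq:P2}--\eqref{eq:P5}.

If \eqref{eq:P1} is an equality, replace $U$ by $Y$ with probability $t$, recording the choice in the auxiliary variable. Also mix $P_A$ with a capacity-achieving pmf, giving the latter weight $t$. By concavity of $I(A;B)$, \eqref{eq:P1} becomes strict. Now let $t\downarrow0$.
\end{proof}

\section{Outer Bound and Optimality of Separation}\label{sec:outer}

Let $\Gamma(x)=\{y:Q(x,y)>0\}$. A \emph{list variable} is a random subset $L$ of $\mathcal Y$, jointly distributed with $(X,Y)\sim Q$, such that
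\[
Y\in L\subseteq\Gamma(X)\quad\text{almost surely.}
\]
Let $\Rlist$ be the union of $\mathcal P(L,P_A)$ over all $P_A$ and all list variables $L$. It differs from $\Rsep$ only in the condition imposed on the auxiliary variable.

\subsection{Smoothing inequality}

The following is a known form of reverse hypercontractivity \cite{MOS,LHV}. We include a short proof. What matters is that the constant does not depend on $m$.

\begin{lemma}[Smoothing]\label{lem:rhc}
Let $\kappa\in(0,1)$. Let $(S_t,B_t)$, $t\le m$, be independent pairs with $P_{B_t|S_t}(b|s)\ge\kappa P_{B_t}(b)$ for all $b$ and all $s$ of positive probability. For every $F:\mathcal B^m\to[0,1]$,
\[
\E\ln\E[F(B^m)|S^m]\ge\frac1\kappa\ln\E F(B^m).
\]
\end{lemma}
\begin{proof}
We prove $\E\ln\E[F|S^m]\ge\kappa^{-1}\ln\E F^\kappa$ for all $F>0$. A limit extends this to $F\ge0$, and the claim follows since $F^\kappa\ge F$ on $[0,1]$.

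Let $m=1$, and scale $F$ so that $\E F=1$. Write $P(b|s)=\kappa P(b)+(1-\kappa)R(b|s)$. The channel $R$ also maps $P_S$ to $P_B$, so Jensen's inequality gives
\[
\E\ln\E[F|S]\ge\E\ln\big(\kappa+(1-\kappa)F(B)\big).
\]
For $u>0$ and $v=\kappa+(1-\kappa)u$, we claim that
\[
\ln v\ge(u^\kappa-1)/\kappa-\kappa(u-1).
\]
The difference of the two sides vanishes at $u=1$ and has derivative $\kappa+(1-\kappa)/v-u^{\kappa-1}$. By the weighted AM--GM inequality, this derivative is at least $v^{\kappa-1}-u^{\kappa-1}\ge0$ for $u\ge1$, and at most $1/v-u^{\kappa-1}\le0$ for $u\le1$. This proves the claim. Setting $u=F(B)$ and averaging gives the lower bound $(\E F^\kappa-1)/\kappa\ge\kappa^{-1}\ln\E F^\kappa$.

For $m>1$, the functional $\Phi(G)=(\E G(B^{m-1})^\kappa)^{1/\kappa}$ is concave on positive functions, by the reverse Minkowski inequality. Induction and concavity give
\[
\E\ln\E[F|S^m]\ge\E\ln\Phi\Big(\sum_bP_{B_m|S_m}(b|S_m)F(\cdot,b)\Big)
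\ge\E\ln\sum_bP_{B_m|S_m}(b|S_m)\,\Phi\big(F(\cdot,b)\big).
\]
Now apply the case $m=1$ to $b\mapsto\Phi(F(\cdot,b))$.
\end{proof}

\subsection{List decodability constraint}

\begin{lemma}[List decodability]\label{lem:list}
Let $W$ be block-positive, and let $\delta\in(0,1/4)$ be smaller than every positive entry of $W$. There is $\sigma_*>0$, depending only on $\delta$ and $|\mathcal B|$, with the following property. For every code of error at most $\epsilon$, there are subsets $L_1,\dots,L_n$ of $\mathcal Y$, determined by $(J,A^m)$, such that for all $i$
\begin{align}
&\PP[Y_i\notin L_i]\le\delta|\mathcal Y|,\qquad\PP[L_i\not\subseteq\Gamma(X_i)]\le\epsilon/\sigma_*,\label{eq:list1}\\
&H(L^n|JB^m)\le n\xi,\qquad\text{where}\quad\xi=|\mathcal Y|h_2(2\delta)+\lambda\big(h_2(\delta)+\delta\log|\mathcal B|\big).\label{eq:list2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Splitting the channel.} The row supports of $W$ partition the reachable outputs into blocks. Let $u_a$ be uniform on the support of $W(\cdot|a)$, and let $u_s$ be uniform on the block containing $s$. Put
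\[
W'(s|a)=\frac{W(s|a)-\delta u_a(s)}{1-\delta},\qquad T(b|s)=(1-\delta)\mathds 1\{b=s\}+\delta u_s(b).
\]
Both are channels, and $u_s=u_a$ whenever $W'(s|a)>0$. Hence $W'$ followed by $T$ equals $W$. We realize the channel in this way, with a hidden intermediate sequence $S^m$. Then $\PP[S_t\ne B_t]\le\delta$. Moreover, with $\kappa=\delta/|\mathcal B|$, we have $T(b|s)\ge\kappa W(b|a)$ whenever $W'(s|a)>0$.

Define
\[
\theta_{iy}=\PP[Y_i=y|J,A^m],\qquad G_{iy}=\PP[Y_i=y|J,S^m]=\PP[Y_i=y|J,S^m,A^m].
\]
Condition on $(J,A^m)=(j,a^m)$, and apply Lemma~\ref{lem:rhc} to $F(b^m)=\PP[g_i(b^m,j,M_2)=y]$, where $g_i$ is the $i$th coordinate of the decoder. The conditional mean of $\ln(1/G_{iy})$ is then at most $\kappa^{-1}\ln(1/\theta_{iy})$. The conditional mean of $G_{iy}$ is $\theta_{iy}$. For $\tau\in(0,1)$, Markov's inequality gives
\begin{equation}\label{eq:tails}
\PP[G_{iy}<\tau|J,A^m]\le\frac{\ln(1/\theta_{iy})}{\kappa\ln(1/\tau)},\qquad
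\PP[G_{iy}\ge\tau|J,A^m]\le\frac{\theta_{iy}}\tau .
\end{equation}

\emph{Choosing a threshold.} Set $\sigma_0=\delta$, $\tau_r=\sigma_r^{1/(\kappa\delta)}$, and $\sigma_{r+1}=\delta\tau_r$. Let $\sigma_*=\sigma_{\lceil1/\delta\rceil}$. The intervals $[\sigma_{r+1},\sigma_r)$ are disjoint, so some $r<\lceil1/\delta\rceil$ satisfies
\begin{equation}\label{eq:gap}
\frac1{n|\mathcal Y|}\sum_{i,y}\PP[\sigma_{r+1}\le\theta_{iy}<\sigma_r]\le\delta .
\end{equation}
Fix this $r$, and let $L_i=\{y:\theta_{iy}\ge\sigma_r\}$.

\emph{Proof of \eqref{eq:list1}.} We have $\PP[Y_i\notin L_i]=\E\sum_{y\notin L_i}\theta_{iy}\le\delta|\mathcal Y|$. Since $X^n-(J,A^m)-Y^n$,
\[
\epsilon\ge\PP[Y_i\notin\Gamma(X_i)]=\E\sum_{y\notin\Gamma(X_i)}\theta_{iy}\ge\sigma_*\,\PP[L_i\not\subseteq\Gamma(X_i)].
\]

\emph{Proof of \eqref{eq:list2}.} Estimate the bit $\mathds 1\{y\in L_i\}$ by $\mathds 1\{G_{iy}\ge\tau_r\}$, which is a function of $(J,S^m)$. By \eqref{eq:tails}, the conditional error probability is at most $\delta$ both when $\theta_{iy}\ge\sigma_r$ and when $\theta_{iy}<\sigma_{r+1}$. By \eqref{eq:gap}, the error probability averaged over $(i,y)$ is at most $2\delta$. Fano's inequality and the concavity of $h_2$ give $H(L^n|JS^m)\le n|\mathcal Y|h_2(2\delta)$. Fano's inequality also gives $H(S^m|B^m)\le m(h_2(\delta)+\delta\log|\mathcal B|)$. Adding the two bounds proves \eqref{eq:list2}.
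\end{proof}

\subsection{Outer bound}

\begin{theorem}[Outer bound]\label{thm:outer}
If $W$ is block-positive, then $\Reg\subseteq\Rlist$ for every target $Q$ and every $\lambda$.
\end{theorem}
\begin{proof}
By compactness $\Rlist$ is closed, so it suffices to consider an achievable triple. Fix a small $\delta$, a code of error at most $\epsilon=\delta\sigma_*$, and the lists of Lemma~\ref{lem:list}. Put $K=(J,L^n)$. Let $P_A$ be the average pmf of the $m$ channel inputs, and let $(\bar X,\bar Y,\bar L)$ have the average pmf of the triples $(X_i,Y_i,L_i)$. Define
\[
\bar\alpha=H(X)-H(\bar X|\bar L\bar Y),\qquad\bar\beta=H(Y|X)-H(\bar Y|\bar L\bar X),
\]
where $(X,Y)\sim Q$. A maximal coupling and Fano's inequality give $H(Y^n|X^n)\ge n(H(Y|X)-\epsilon')$, with $\epsilon'=h_2(\epsilon)+\epsilon\log(|\mathcal X||\mathcal Y|)$. Therefore
\begin{align}
n\bar\alpha&\stackrel{(a)}\le I(X^n;L^nY^n)\stackrel{(b)}\le I(X^n;KB^m)\stackrel{(c)}\le I(X^n;JB^m)+n\xi,\label{eq:al}\\
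n(\bar\beta-\epsilon')&\stackrel{(a)}\le I(Y^n;L^n|X^n)\le H(K|X^n),\label{eq:be}
\end{align}
where (a) uses subadditivity and concavity of conditional entropy, (b) uses $X^n-(K,B^m)-Y^n$, and (c) uses \eqref{eq:list2}. We now derive the five constraints in order.

First, $J$ is independent of $X^n$, so $I(X^n;JB^m)\le I(A^m;B^m)\le mI(A;B)$. By \eqref{eq:al}, $\bar\alpha\le\lambda I(A;B)+\xi$.

Second, \eqref{eq:al} and \eqref{eq:be} give
\begin{align*}
n(\bar\alpha+\bar\beta-\epsilon')&\le I(X^n;KB^m)+H(K|X^n)\\
&=H(K)+I(X^n;B^m|K)\\
&=H(K|B^m)+I(KX^n;B^m)\\
&\le nR_o+n\xi+mI(A;B).
\end{align*}
The last step uses \eqref{eq:list2} and $(K,X^n)-A^m-B^m$.

Third, $K$ is a function of $(X^n,J,M_1)$, so \eqref{eq:be} gives $\bar\beta-\epsilon'\le R_o+\rho_1$.

Fourth, $H(Y^n|X^n)\le H(JB^m|X^n)+n\rho_2$. Adding \eqref{eq:al} gives
\[
n\big(H(Y|X)-\epsilon'+\bar\alpha-\xi\big)\le H(JB^m)+n\rho_2\le n(R_o+\rho_2)+mH(B).
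\]

Fifth, for any DMC,
\begin{equation}\label{eq:total}
n\big(H(Y|X)-\epsilon'\big)\le H(JM_1M_2B^m|X^n)\le n(R_o+\rho_1+\rho_2)+mH(B|A).
\end{equation}

Let $\delta\to0$ along a sequence for which $P_A$ and the pmf of $(\bar X,\bar Y,\bar L)$ converge. This is possible because their alphabets are fixed. In the limit, the action pair has pmf $Q$, and by \eqref{eq:list1} the third coordinate is a list variable $L$. Also $\xi,\epsilon'\to0$, $\bar\alpha\to\alpha(L)$, and $\bar\beta\to\beta(L)$. The five inequalities become \eqref{eq:P}.
\end{proof}

\begin{remark}
Any DMC becomes block-positive when the support of $W(\cdot|A)$ is appended to its output. Theorem~\ref{thm:outer} for this enhanced channel is thus an outer bound for an arbitrary DMC. For a target of full support, $L=\mathcal Y$ is a list variable with $\alpha=I(X;Y)$ and $\beta=0$, so only the elementary entropy constraints remain. The strength of the bound comes from the zeros of $Q$.
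\end{remark}

\subsection{The best channel of a given capacity}

We next show that the rates associated with any list variable can be approached by a joint code over a suitable positive channel.

\begin{theorem}[Best positive channel]\label{thm:best}
Let $Q$ be any target and let $c>I(X;Y)$. Take the union of $\Reg(Q,W,\lambda)$ over all positive $W$ and rational $\lambda$ with $I(X;Y)<\lambda\capa(W)\le c$. Its closure is the set of nonnegative triples for which some list variable $L$ satisfies
\begin{equation}\label{eq:best}
\alpha(L)\le c,\qquad R_o\ge\alpha(L)+\beta(L)-c,\qquad R_o+\rho_1\ge\beta(L).
\end{equation}
\end{theorem}
\begin{proof}
The set defined by \eqref{eq:best} is closed, and it contains the union by Theorem~\ref{thm:outer}.

For the other direction, fix $L$ with $\alpha(L)\le c$. Both $\alpha$ and $\beta$ are continuous in $P_{L|XY}$. The function $\alpha(L)=I(X;Y)+I(X;L|Y)$ is convex in $P_{L|XY}$ and equals $I(X;Y)$ for $L=\{Y\}$. Mixing slightly with this list, we may assume $\alpha(L)<c$. After a further small perturbation, we may also assume $P(l|x,y)>0$ whenever $y\in l\subseteq\Gamma(x)$. For each value $l$ of $L$, the channel $P_{Y|X,L=l}$ from $\mathcal X_l=\{x:l\subseteq\Gamma(x)\}$ to $l$ is then positive. Since $\alpha(L)=I(X;L)+I(X;Y|L)$, we can choose $R$ with
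\[
I(X;L)<R<c-I(X;Y|L).
\]

\emph{The channel.} Fix $\eta>0$ and an integer $k$, and put $k_{xl}=\lceil k(P_{XL}(x,l)+\eta)\rceil$ for $x\in\mathcal X_l$. An input of the channel $W_1$ consists of one string for each $l$, containing exactly $k_{xl}$ copies of each $x\in\mathcal X_l$. The letters of string $l$ pass independently through $P_{Y|X,L=l}$. This channel is positive. Capacity is at most the largest divergence of a row from any fixed output pmf, so
\[
\capa(W_1)\le\sum_{l}\sum_{x\in\mathcal X_l}k_{xl}\,\mathbb D\big(P_{Y|X=x,L=l}\,\|\,P_{Y|L=l}\big)
=k\big(I(X;Y|L)+O(\eta)\big)+O(1).
\]
Let $W_0$ be a positive channel of capacity $kR$, for example a symmetric channel on a large alphabet. Take $W=W_0\otimes W_1$ and $\lambda=1/k$. For small $\eta$ and large $k$, we have $\lambda\capa(W)\le c$.

\emph{The code.} We apply Theorem~\ref{thm:inner} to $(Q^{\otimes k},W)$. Draw $L^k$ from $X^k$ through $P_{L|X}^{\otimes k}$. Let $E=1$ if some pair $(x,l)$ occurs more than $k_{xl}$ times in $(X^k,L^k)$, and let $E=0$ otherwise. Then $\PP[E=1]\to0$ as $k\to\infty$. The input $A_0$ of $W_0$ is drawn independently from a capacity-achieving pmf.
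\begin{itemize}
\item If $E=0$, string $l$ begins with the letters $X_i$ for which $L_i=l$, in order, and is padded in a fixed way to the required composition. Set $C=(A_0,L^k,E)$, and read each $Y_i$ from the corresponding output letter of $W_1$.
\item If $E=1$, use a fixed input of $W_1$. Draw $Y^k$ from $(X^k,L^k)$ through $P_{Y|XL}^{\otimes k}$, and set $C=(A_0,L^k,E,Y^k)$.
\end{itemize}
The resulting pmf has the required factorization, and $(X^k,L^k,Y^k)$ is i.i.d. Moreover, $Y^k$ is a function of $(B,C)$, the input $A$ is a function of $(X^k,C)$, and $H(C|A_0L^k)=o(k)$. Hence
\begin{align*}
I(B;C)&\ge kR,& I(X^k;C)&\le kI(X;L)+o(k),\\
I(X^kY^k;C)&\le kI(XY;L)+o(k),& I(Y^k;AC|X^k)&\le k\beta(L)+o(k).
\end{align*}
For large $k$ the pmf is admissible, and
\[
kI(X;Y)\le I(X^k;C)+I(A;B|C)<I(AC;B)\le\capa(W).
\]
So $(W,\lambda)$ belongs to the union. As $H(Y^k|BC)=0$, the remark after Theorem~\ref{thm:inner} shows that \eqref{eq:in1} and \eqref{eq:in2} imply \eqref{eq:in3} and \eqref{eq:in4}. Thus every nonnegative triple with $R_o>I(XY;L)-R$ and $R_o+\rho_1>\beta(L)$ lies in the union. Finally, let $R\uparrow c-I(X;Y|L)$ and use $I(XY;L)+I(X;Y|L)=\alpha(L)+\beta(L)$.
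\end{proof}

\subsection{Capacity region}

Call $Q$ \emph{separable} if, for every list variable $L$, there is $U$ with $X-U-Y$ such that $\alpha(U)\le\alpha(L)$ and $\beta(U)\le\beta(L)$. This is a single-letter condition on the target alone. A \emph{square} in the support of $Q$ is a subset $\{x,x'\}\times\{y,y'\}$ with $x\ne x'$ and $y\ne y'$. Call $Q$ \emph{edge-transitive} if the pairs of permutations of $\mathcal X$ and $\mathcal Y$ that preserve $Q$ act transitively on its support.

We use the following observation twice. If $X-U-Y$ and $\beta(U)=0$, then $P_{Y|U=u}=Q_{Y|X=x}$ whenever $P(x,u)>0$. So, when the rows of $Q_{Y|X}$ are distinct,
\begin{equation}\label{eq:zero}
X-U-Y\ \text{ and }\ \beta(U)=0\quad\Longrightarrow\quad\alpha(U)=H(X).
\end{equation}

\begin{theorem}[Capacity region and separation criterion]\label{thm:cap}
\leavevmode
\begin{enumerate}
\item[i)] A target $Q$ is separable if and only if $\Reg=\Rsep$ for all block-positive $W$ and all $\lambda$ with $I(X;Y)<\lambda\capa(W)$. The same holds with ``positive'' in place of ``block-positive.''
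\item[ii)] Every target whose support has no square is separable, and so is every edge-transitive target.
\item[iii)] Every support that contains a square is the support of some target that is not separable.
\end{enumerate}
\end{theorem}
\begin{proof}
i) Decreasing $\alpha$ and $\beta$ relaxes \eqref{eq:P}. If $Q$ is separable, Theorem~\ref{thm:outer} and Lemma~\ref{lem:sep} therefore give
\begin{equation}\label{eq:chain}
\Reg\subseteq\Rlist\subseteq\Rsep\subseteq\Reg .
\end{equation}
Conversely, assume $\Reg=\Rsep$ for all positive channels in the stated range. Fix a list variable $L$ and $\eta>0$. The triple $(\beta(L),0,0)$ satisfies \eqref{eq:best} with $c=\alpha(L)+\eta$. By Theorem~\ref{thm:best}, there are a positive $W$ and a $\lambda$, with $I(X;Y)<\lambda\capa(W)\le c$, whose region contains a triple with $R_o+\rho_1\le\beta(L)+\eta$. This triple lies in $\Rsep$. By \eqref{eq:P1} and \eqref{eq:P3}, some $U$ with $X-U-Y$ has $\alpha(U)\le\alpha(L)+\eta$ and $\beta(U)\le\beta(L)+\eta$. Let $\eta\downarrow0$ and use compactness.

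ii) Suppose that the support has no square. A list of size one determines $Y$. A larger list lies in $\Gamma(x)$ for only one $x$, so it determines $X$. Thus $X-L-Y$, and we take $U=L$.

Now let $Q$ be edge-transitive, so that it is uniform on its support. Given $L$, draw $X'\sim P_{X|L}$ and $Y'\sim P_{Y|L}$ independently. Then $Y'\in L\subseteq\Gamma(X')$, so $(X',Y')$ lies in the support of $Q$. Let $(\phi,\psi)$ be an independent, uniformly chosen symmetry of $Q$. The pair $(\phi X',\psi Y')$ has pmf $Q$ and is conditionally independent given $U=(L,\phi,\psi)$. For this pair,
\[
\alpha(U)=H(X)-H(X|L)\le\alpha(L),\qquad\beta(U)=H(Y|X)-H(Y|L)\le\beta(L).
\]

iii) Let $Q_0$ be the pmf of a uniform bit and its image under a BSC$(1/4)$, placed on the square $\{x,x'\}\times\{y,y'\}$. Let $Q_t$ be the mixture of $Q_0$ with the uniform pmf on the given support, the latter having weight $t>0$. Put $L=\{y,y'\}$ when $(X,Y)$ is in the square, and $L=\{Y\}$ otherwise. As $t\downarrow0$, we have $\alpha(L)\to1-h_2(1/4)$ and $\beta(L)\to0$. If every $Q_t$ were separable, the bound on $|\mathcal U|$ and compactness would give a chain $X-U-Y$ for $Q_0$ with $\beta(U)=0$ and $\alpha(U)<1$. This contradicts \eqref{eq:zero}.
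\end{proof}

\begin{remark}
Part ii) covers erasure and reverse erasure targets on any alphabet, with arbitrary source pmf and letter-dependent erasure probabilities. It also covers Z-channel targets, and the target that assigns two distinct tasks uniformly at random.
\end{remark}

\section{Examples}\label{sec:ex}

Throughout this section, $X$ is a uniform bit and $W$ is a BSC$(p_o)$ with $0<p_o<1/2$.

\subsection{Binary symmetric target}

Let $\lambda=1$ and let $Q_{Y|X}$ be a BSC$(p)$ with $p<1/2$. This is the example of \cite{OKV}. If $p<p_o$, then $I(X;Y)>\capa(W)$ and $\Reg$ is empty. If $p\ge p_o$, put $\Delta=h_2(p)-h_2(p_o)$. We claim that
\begin{equation}\label{eq:bsc}
\Reg=\{(R_o,\rho_1,\rho_2)\ge0:\ R_o+\rho_1+\rho_2\ge\Delta\}.
\end{equation}
The converse is \eqref{eq:total}. For achievability, take $C$ constant and let $Z$ be an independent Bernoulli variable with mean $(p-p_o)/(1-2p_o)$. With $A=X$ and $Y=B\oplus Z$, the right sides of \eqref{eq:in} are $0,0,\Delta,\Delta$. With $A=X\oplus Z$ and $Y=B$, they are $0,\Delta,0,\Delta$. These two choices give the three vertices of \eqref{eq:bsc}, and convexity gives the rest. The evaluation in \cite{OKV} reaches the sum rate $\Delta$ only for $p_o\le(1-\sqrt{1-2p})/2$.

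For $p>p_o$, we now show that the vertex $v=(0,0,\Delta)$ lies outside the closed convex hull of the two regions of \cite{OKV}, whatever auxiliary variables are used.

Suppose that triples from \cite[Thm.~1]{OKV} converge to $v$. Then \eqref{eq:in2} gives $I(Y;AC|X)\to0$, and \eqref{eq:old2} gives $H(B|ACY)\to0$. Given $(A,C)=(a,c)$, the bit $B$ has pmf $W(\cdot|a)$, and $Y$ is obtained from $B$ through a binary channel. If $Y$ determines $B$, that channel is a permutation, and $Y$ has conditional entropy $h_2(p_o)$. Binary channels form a compact set and these entropies are continuous on it. Hence $H(B|ACY)\to0$ forces $H(Y|AC)\to h_2(p_o)$. But then $I(Y;AC|X)\to\Delta>0$, a contradiction.

The closed set $\Rsep$ does not contain $v$ either. It would require $\beta(U)=0$, and then \eqref{eq:zero} gives $\alpha(U)=1>\capa(W)$.

On the set \eqref{eq:bsc}, the function $2R_o+2\rho_1+\rho_2$ is at least $\Delta$ and approaches $\Delta$ only near $v$. It is therefore bounded below by a constant larger than $\Delta$ on both regions of \cite{OKV}, and so on their closed convex hull.

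\subsection{Erasure target}

Let $Y$ equal $X$ with probability $1-p$ and the erasure symbol $\mathsf e$ otherwise, where $0<p<1$. Put $c=\lambda(1-h_2(p_o))$ and assume $c>1-p$. The support has no square, so $\Reg=\Rlist$ by \eqref{eq:chain}.

A list variable takes the values $\{\mathsf e\}$, $\{X\}$, or $\{X,\mathsf e\}$. Let $r=\PP[L\ne\{\mathsf e\}]\ge1-p$. Then $H(X|L)\le1-r$ and $H(Y|XL)\le rh_2((1-p)/r)$. Hence
\[
\alpha(L)\ge r,\qquad\beta(L)\ge\beta_r\triangleq h_2(p)-r\,h_2\big((1-p)/r\big).
\]
Both bounds are met by a cascade of two erasure channels, as in \cite{Cuff}: the first passes $X$ with probability $r$, and $L=\{X,\mathsf e\}$ when it does. A uniform input maximizes both $I(A;B)$ and $H(B)$, and $H(B|A)$ does not depend on $P_A$. So a nonnegative triple lies in $\Reg$ if and only if, for some $r\in[1-p,\min(1,c)]$,
\begin{align*}
R_o&\ge r+\beta_r-c,& R_o+\rho_1&\ge\beta_r,\\
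R_o+\rho_2&\ge h_2(p)+r-\lambda,& R_o+\rho_1+\rho_2&\ge h_2(p)-\lambda h_2(p_o).
\end{align*}

\subsection{Numerical comparison}

Take the erasure target with $p=1/2$, and let $\lambda=1$ and $h_2(p_o)=1/4$. The derivative of $r+\beta_r$ is $1+\log(1-1/(2r))\le0$, so the best choice is $r=c=3/4$. The least common randomness rate is therefore
\[
1-\tfrac34h_2(\tfrac23)\approx0.311\ \text{bits per action}.
\]
A binary erasure channel with erasure probability $1/4$ has the same capacity but needs no common randomness: Node $X$ sends its actions uncoded, and Node $Y$ erases further symbols. By Theorem~\ref{thm:cap}, along any sequence of positive channels converging to this erasure channel, the least common randomness rate still tends to $1-\frac34h_2(\frac23)$. Thus block-positivity cannot be dropped from Theorems~\ref{thm:outer} and~\ref{thm:cap}. It also follows that no lower bound on $R_o$ that is valid for all DMCs and continuous in $W$ could prove these theorems.

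\end{document}
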